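\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title[Gradient projection with a switch to the Newton method]{A short proof
of convergence for the gradient projection algorithm with a switch to the
Newton method on a smooth manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a one-page proof of the theorem of Balashov and Tremba on the global
convergence of the gradient projection algorithm followed by the modified
Newton method on a compact manifold $S=\{x\in\R^n: g(x)=0\}$. The switching
threshold and the number of steps are unchanged. The proof uses elementary
calculus only, with no appeal to proximal smoothness or to a theorem of
Kantorovich type. It also removes the restriction on the step-size that comes
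from the geometry of $S$.
\end{abstract}

\maketitle

\section{Introduction}

On a manifold, the gradient projection algorithm (GPA) can be started anywhere
but may be slow, while the Newton method (NM) needs a good initial point. To
combine them one has to know when to switch. Balashov, Polyak and Tremba
studied this question on the sphere \cite[Section 3.5]{bpt}. Balashov and
Tremba \cite{bt} then treated the general problem
\begin{equation}\label{eq:main}
\min_{x\in S} f(x),\qquad S=\{x\in\R^n: g(x)=0\},\qquad
g:\R^n\to\R^m,\quad m<n.
\end{equation}
Their main result \cite[Theorem 3]{bt} gives an explicit switching threshold
and bounds the number of steps from any starting point. Our aim is to prove it
more simply.

The proof in \cite{bt}, the only one known to us, rests on three tools:
\begin{itemize}
\item[(i)] an analysis of the GPA on proximally smooth sets by means of normal
cones \cite[Theorem 1, Corollary 1]{bt},
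\item[(ii)] the Neumann series bound for a perturbed inverse matrix
\cite[Lemma 3]{bt},
\item[(iii)] a theorem of Kantorovich type for the modified NM, quoted without
proof from \cite{kf}, which locates the solution through a root of an auxiliary
quadratic equation \cite[Proposition 2]{bt}.
\end{itemize}

We follow instead one quantity, the residual of the Lagrange system, through
both phases. Each step solves a model problem exactly, so the new residual is
just the error of the model. In the first phase this shows that a short step
leaves a small residual, and the Lagrange multiplier rule is all the geometry
needed in place of (i). The triangle inequality replaces (ii). In the second
phase the bound on the residual is halved at every step. This gives a sequence
of nested balls, which at once keeps the iterations in the admissible region,
produces their limit and gives the rate. Thus (iii) is replaced by two
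inequalities.

The ideas involved are classical, and we claim only the shorter route to the
theorem. The two estimates for a step of the GPA, and their summation, are those
of \cite{bpt,bt}. It is known that such estimates hold on arbitrary closed
sets, see Attouch, Bolte and Svaiter \cite{abs} and the concise account of
Pauwels \cite{pauwels}. Solving an equation with a fixed linear operator and
geometrically decreasing residuals is the device of Graves \cite{graves}, a
close relative of the contraction argument behind (iii).

Section~\ref{sec:notation} fixes the notation and lists the facts from calculus
that we use. Section~\ref{sec:results} states the algorithm and the results.
The proofs are in the Appendix.

\section{Notation and basic facts}\label{sec:notation}

We write $(x,y)$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean
and operator norms, and $[x,\lambda]$ for the column obtained by stacking $x$
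and $\lambda$. The distance from $x$ to a set $Q$ is $\rho(x,Q)$, and $P_Q(x)$
is the set of points of $Q$ nearest to $x$. The symbol $\lceil t\rceil$ means
the least positive integer that is at least $t$.

Throughout, $f,g\in\mathcal C^2$, the gradient $f'$ is Lipschitz with constant
$L_1>0$, the set $S$ is nonempty and compact, and the Jacobi matrix $g'(x)$ has
rank $m$ on $S$. For $x\in S$ let $P_{T_x}$ be the orthogonal projector onto the
tangent subspace $T_x=\ker g'(x)$.

\subsection{Stationary points}

Define the Lagrange map and, for $x\in S$, the least squares multiplier by
\[
F(x,\lambda)=\begin{bmatrix} f'(x)+g'(x)^T\lambda\\ g(x)\end{bmatrix},
\qquad
\lambda_x=-\big(g'(x)g'(x)^T\big)^{-1}g'(x)f'(x).
\]
The map $z(x)=[x,\lambda_x]$ is continuous on $S$, and
$F(z(x))=[P_{T_x}f'(x),0]$. We call
\[
e(x)=\|P_{T_x}f'(x)\|=\|F(z(x))\|
\]
the \emph{residual} at $x$. The \emph{stationary points} form the compact set
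$\Omega=\{x\in S: e(x)=0\}$. Put $\Sigma=\{z(a):a\in\Omega\}$. If
$F(x,\lambda)=0$, then $x\in S$ and $f'(x)\perp T_x$, so $x\in\Omega$.

\subsection{Three facts from calculus}

\begin{itemize}
\item[(a)] \emph{The Lagrange rule.} If $x$ minimizes
$\varphi\in\mathcal C^1$ on $S$, then $P_{T_x}\varphi'(x)=0$. In particular,
$\Omega\ne\emptyset$.
\item[(b)] \emph{The Taylor bound.}
$f(x+h)\le f(x)+(f'(x),h)+\frac{L_1}{2}\|h\|^2$.
\item[(c)] \emph{The mean value inequality.} If $A$ is a matrix and
$\|F'(z)-A\|\le c$ on a ball, then $\|F(w)-F(z)-A(w-z)\|\le c\|w-z\|$ for all
$z,w$ in this ball.
\end{itemize}

\section{Main results}\label{sec:results}

\subsection{The combined algorithm}

The following method is that of \cite{bt}, except that the projection need not
be unique.

\begin{framed}
\noindent\textbf{Algorithm: GPA + NM.}
Take $x_0\in S$, $C>0$ and $0<\gamma<1/L_1$.

\smallskip\noindent\textbf{Step 1 (GPA).}
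For $k=1,2,\dots$ choose any
\[
x_k\in P_S\big(x_{k-1}-\gamma f'(x_{k-1})\big),
\]
until the switching test is met. Either of two tests may be used:
\begin{equation}\label{eq:tests}
e(x_k)\le C\qquad\text{or}\qquad
\|x_k-x_{k-1}\|\le\delta:=\frac{\gamma C}{1+\gamma L_1}.
\end{equation}

\noindent\textbf{Step 2 (switch).}
Let $\widehat x_0$ be the last point of Step 1. Put $z_0=z(\widehat x_0)$ and
$A=F'(z_0)$.

\smallskip\noindent\textbf{Step 3 (modified NM).}
Define $z_k=[\widehat x_k,\lambda_k]$ by
\[
z_{k+1}=z_k-A^{-1}F(z_k),\qquad k=0,1,\dots
\]
\end{framed}

\subsection{Nondegeneracy and the error bound}

\begin{definition}[{\cite{bt}}]
Problem \eqref{eq:main} is \emph{nondegenerate} with constant $\sigma_0>0$ if
for every $a\in\Omega$ the matrix $F'(z(a))$ is invertible and
$\|F'(z(a))^{-1}\|\le\sigma_0$. It satisfies the \emph{tangent error bound
(tEB)} with constant $\mu>0$ if
\[
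\mu\,\rho(x,\Omega)\le e(x),\qquad \forall x\in S.
\]
\end{definition}

The second property follows from the first.

\begin{proposition}[{\cite[Lemma 1, Theorem 2]{bt}}]\label{prop:teb}
A nondegenerate problem has finitely many stationary points and satisfies the
tEB with some $\mu>0$.
\end{proposition}

Section~\ref{sec:proof-teb} obtains both claims from one inequality. The proof
of the main theorem does not depend on it.

\subsection{Convergence and the number of steps}

Put $\Delta f=f(x_0)-\min_S f$.

\begin{theorem}[{cf.\ \cite[Theorem 3]{bt}}]\label{thm:main}
Let problem \eqref{eq:main} be nondegenerate with constant $\sigma_0$ and
satisfy the tEB with constant $\mu$. Let $\lambda_x$ and $F'(z(x))$ be
Lipschitz in $x$, with constants $L_\lambda$ and $L_{1,Fx}$, on
\[
U=\{x\in S:\rho(x,\Omega)\le d\},
\]
and let $F'$ be Lipschitz with constant $L_{1,F}>0$ on
\[
V=\{z\in\R^{n+m}:\rho(z,\Sigma)\le 2r\},\qquad r=d\sqrt{1+L_\lambda^2}.
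\]
Let $\beta\in(0,1)$ satisfy
\begin{equation}\label{eq:beta}
\beta\le L_{1,Fx}\sigma_0d,\qquad \frac{1-\beta}{2\sigma_0L_{1,F}}\le r,
\end{equation}
and put
\begin{equation}\label{eq:C}
C=\min\Big\{\frac{\mu\beta}{L_{1,Fx}\sigma_0},\
\frac{(1-\beta)^2}{4L_{1,F}\sigma_0^2}\Big\}.
\end{equation}
Then, for every $x_0\in S$, every $\gamma\in(0,1/L_1)$ and either test
\eqref{eq:tests}, the Algorithm switches after at most
\[
N_1(C)=\left\lceil
\frac{2\Delta f\,(1+\gamma L_1)^2}{C^2\gamma(1-\gamma L_1)}\right\rceil
\]
steps of the GPA. The matrix $A$ is invertible, and $\widehat x_k$ converges to
a point $x_*\in\Omega$. For every $\varepsilon>0$ we have
$\|\widehat x_k-x_*\|\le\varepsilon$ whenever
\[
k\ge N_2(\varepsilon)=
\Big\lceil\log_2\frac{C\sigma_0}{\varepsilon(1-\beta)}\Big\rceil+1.
\]
Hence $N_1(C)+N_2(\varepsilon)$ steps suffice to come within $\varepsilon$ of
$\Omega$.
\end{theorem}

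The proof is in Section~\ref{sec:proof-main}.

In \cite{bt} it is also assumed that $f$ is Lipschitz with constant $L_0$, that
$S$ is proximally smooth with constant $R$, and that $\gamma<R/L_0$. None of
this is needed. In particular, the step-size $\gamma=1/(3L_1)$, which minimizes
$N_1(C)$, is always admissible and gives
$N_1(C)=\lceil 16L_1\Delta f/C^2\rceil$. Our conventions on strict and
nonstrict inequalities are compared with those of \cite{bt} in
Section~\ref{sec:conventions}.

\section{Appendix: proofs}

\subsection{Proof of Proposition~\ref{prop:teb}}\label{sec:proof-teb}

As in \cite{bt}, we linearize $F$ and use compactness. Let $a\in\Omega$. Since
$F(z(a))=0$ and $\|F'(z(a))v\|\ge\|v\|/\sigma_0$ for all $v$, differentiability
of $F$ and continuity of $z(\cdot)$ give
\[
e(x)=\|F(z(x))\|\ge\frac{\|z(x)-z(a)\|}{2\sigma_0}\ge\frac{\|x-a\|}{2\sigma_0}
\]
for all $x\in S$ near $a$. So the points of the compact set $\Omega$ are
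isolated, and $\Omega$ is finite. The ratio $\rho(x,\Omega)/e(x)$, taken to be
$0$ on $\Omega$, is at most $2\sigma_0$ near $\Omega$ and is continuous off
$\Omega$. Being locally bounded on the compact set $S$, it is bounded. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\emph{The GPA phase.} Consider a step from $x$ to $y=x+h$. The point $y$
minimizes $\|u-x+\gamma f'(x)\|^2$ over $u\in S$. Comparison with $u=x$ and
rule (a) give, respectively,
\[
(f'(x),h)\le-\frac{\|h\|^2}{2\gamma},\qquad
P_{T_y}\big(f'(x)+h/\gamma\big)=0.
\]
Insert the first relation into (b), and subtract the second from
$P_{T_y}f'(y)$:
\begin{gather}
f(x)-f(y)\ge\frac{1-\gamma L_1}{2\gamma}\|h\|^2,\label{eq:decrease}\\
e(y)\le\|f'(y)-f'(x)-h/\gamma\|\le(L_1+1/\gamma)\|h\|=C\|h\|/\delta.
\label{eq:residual}
\end{gather}
By definition, $N_1(C)\cdot\frac{1-\gamma L_1}{2\gamma}\delta^2\ge\Delta f$.
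Since $f$ cannot decrease by more than $\Delta f$, inequality
\eqref{eq:decrease} shows that one of the first $N_1(C)$ steps has
$\|h\|\le\delta$. By \eqref{eq:residual}, the second test in \eqref{eq:tests}
implies the first. So with either test we switch within $N_1(C)$ steps, and
$\|F(z_0)\|=e(\widehat x_0)\le C$.

\medskip
\emph{The switch.} Put $\sigma=\sigma_0/(1-\beta)$ and let $a\in\Omega$ be
nearest to $\widehat x_0$. By the tEB, \eqref{eq:C} and \eqref{eq:beta},
\begin{equation}\label{eq:near}
\|\widehat x_0-a\|\le\frac{e(\widehat x_0)}{\mu}
\le\frac{\beta}{L_{1,Fx}\sigma_0}\le d.
\end{equation}
The Lipschitz conditions on $U$ now give $\|z_0-z(a)\|\le r$ and, for all $v$,
\[
\|Av\|\ge\|F'(z(a))v\|-\frac{\beta}{\sigma_0}\|v\|\ge\frac{\|v\|}{\sigma}.
\]
Thus the square matrix $A$ is invertible and $\|A^{-1}\|\le\sigma$. By
\eqref{eq:C} and \eqref{eq:beta} we also have
$2\sigma C\le 1/(2\sigma L_{1,F})\le r$. Hence the closed ball $B_0$ with
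center $z_0$ and radius $2\sigma C$ lies in $V$, and
$\|F'(z)-A\|\le 1/(2\sigma)$ on $B_0$.

\medskip
\emph{The NM phase.} Let $B_k$ be the closed ball with center $z_k$ and radius
$2^{1-k}\sigma C$. We claim that
\[
B_k\subset\dots\subset B_0\qquad\text{and}\qquad\|F(z_k)\|\le2^{-k}C.
\]
This is true for $k=0$. If it is true for $k$, then
$\|z_{k+1}-z_k\|\le2^{-k}\sigma C$, which is half the radius of $B_k$. So
$B_{k+1}\subset B_k$. Since $F(z_k)+A(z_{k+1}-z_k)=0$, inequality (c) on $B_0$
gives
\[
\|F(z_{k+1})\|\le\frac{\|z_{k+1}-z_k\|}{2\sigma}\le2^{-k-1}C,
\]
and the claim follows.

The nested balls have a common point $z_*=[x_*,\lambda_*]$, and
\[
\|\widehat x_k-x_*\|\le\|z_k-z_*\|\le2^{1-k}\sigma C.
\]
The right-hand side is at most $\varepsilon$ for $k\ge N_2(\varepsilon)$.
Finally, $F(z_*)=\lim F(z_k)=0$, so $x_*\in\Omega$. \qed

\subsection{Strict and nonstrict inequalities}\label{sec:conventions}

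The tests \eqref{eq:tests} are those of \cite[Theorem 3]{bt}, while the
description of the algorithm in \cite{bt} has the test $e(x_k)<C$.
Theorem~\ref{thm:main} holds for this test too. Indeed, suppose that
$e(x_k)\ge C$ for $1\le k\le N=N_1(C)$. By \eqref{eq:residual} these $N$ steps
have length at least $\delta$, so by \eqref{eq:decrease} the point $x_N$
minimizes $f$ on $S$. Then $e(x_N)=0$, a contradiction.

We take the neighborhoods $U$ and $V$ closed. In \cite{bt} they are written as
open tubes around $\Omega$ and $\Sigma$, and the proof uses
$\rho(\widehat x_0,\Omega)<d$, although a nonstrict test yields only
\eqref{eq:near}. So that proof also needs the closed reading in the case of
equality. Nothing else depends on this choice: by continuity, Lipschitz bounds
on the tubes extend to $V$ and to $\{x\in S:\rho(x,\Omega)<d\}$, and we use the
bounds on $U$ only at $\widehat x_0$ and $a$. The equality
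$\rho(\widehat x_0,\Omega)=d$ cannot occur with the strict test, or if
$\beta<L_{1,Fx}\sigma_0d$.

\end{document}
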